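\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\it Proof.} }{\hfill$\Box$\medskip}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathrm{E}}
\def\F{\mathcal{F}}

\begin{document}
\title{A short proof of long memory for projective stochastic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grublyt\.e and Surgailis gave conditions under which the solution of a projective stochastic equation has covariance of order $t^{2d-1}$, $0<d<1/2$, and partial sums attracted to a fractional Brownian motion. We derive both of their long memory theorems from one elementary fact. If the random coefficients $g_k$ of a centered projective moving average satisfy $k^{1-d}g_k\to\xi$ in mean square, then the two limits exist and depend on $\xi$ only through $\E\xi$. The proof rests on a single application of dominated convergence and uses no limit theorem for long memory linear processes. In their main theorem, which concerns a Lipschitz kernel $Q$ with $Q(\alpha_k)\sim\kappa k^{d-1}$ and feedback coefficients of smaller order, the two solvability assumptions turn out to be unnecessary.
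\end{abstract}

\section{Introduction}

A stationary sequence with finite variance has {\it long memory} when its covariances are not absolutely summable. The basic example is the linear process $\sum_{k\ge0}b_k\zeta_{t-k}$, where $\{\zeta_s\}$ are i.i.d.\ with mean zero and variance one, and $b_k\sim\kappa k^{d-1}$ with $\kappa>0$, $0<d<1/2$. Its covariance is asymptotic to $\kappa^2B(d,1-2d)t^{2d-1}$, where $B(\cdot,\cdot)$ is the beta function. Its normalized partial sums converge to a fractional Brownian motion with index $H=d+1/2$; see Davydov \cite{Dav} and the monograph \cite{GKS}.

Grublyt\.e and Surgailis \cite{GS} (see also the thesis \cite{Gr}) introduced a nonlinear version of this model, the {\it projective stochastic equation}
\begin{equation}\label{eqI}
X_t=\mu+\sum_{s\le t}\zeta_s\,Q\Big(\alpha_{t-s}+\sum_{s<u\le t}\beta_{t-u,u-s}\big(\E_{[u,t]}X_t-\E_{[u+1,t]}X_t\big)\Big).
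\end{equation}
Here $\E_{[u,t]}$ is the conditional expectation given $\zeta_u,\dots,\zeta_t$. Their main long memory result, \cite[Theorem 8.1]{GS}, assumes that $\mu=0$, that $Q$ is Lipschitz, that $Q(\alpha_k)\sim\kappa k^{d-1}$ and $\max_{i<k}|\beta_{i,k-i}|=o(k^{d-1})$, and that two solvability conditions hold. It concludes that $\{X_t\}$ has both of the above properties of the linear process. A companion result, \cite[Theorem 8.2]{GS}, treats the equation
\begin{equation}\label{eqII}
X_t=\sum_{s\le t}\zeta_s\,\alpha_{t-s}\,Q\big(\E_{[s+1,t]}X_t\big)
\end{equation}
with $\alpha_k\sim k^{d-1}$, under a growth condition and a mean square continuity condition on $Q$. It has a separate and longer proof. (Statement numbers refer to the arXiv version of \cite{GS}.)

The present note gives one short proof of both theorems. The idea is as follows. A centered solution has the form $X_0=\sum_{k\ge0}\zeta_{-k}g_k$ with random $g_k$, and in both cases
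\begin{equation}\label{key}
k^{1-d}g_k\ \to\ \xi\quad\mbox{in }L^2,\qquad k\to\infty,
\end{equation}
with $\xi=\kappa$ for (\ref{eqI}) and $\xi=Q(X_0)$ for (\ref{eqII}). Under (\ref{key}), the rescaled covariance is an integral which converges, by dominated convergence, to $(\E\xi)^2B(d,1-2d)$. Condition (\ref{key}) is linear in the process, so the same formula applies to the linear part of $X_t$, with coefficients $\E g_k$, and to the remainder. The remainder has limit $\xi-\E\xi$, whose mean is zero, and it is therefore negligible without any further estimate.

This one computation replaces the term-by-term comparison of covariances in both proofs of \cite{GS}, the separate bounds on the remainders, and the appeal to the theory of long memory linear processes. A discrete Gronwall inequality replaces the multiple series that secures existence in \cite{GS}, and so removes the two solvability conditions from their Theorem 8.1. Beyond basic probability, the only result we quote is Billingsley's moment criterion for convergence in $D[0,1]$.

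The note is organized as follows. Sec.~2 collects the orthogonality relations. Sec.~3 reduces the equations to a recursion. For completeness it also proves the solvability theorem \cite[Theorem 4.3]{GS}, which is not used afterwards. Sec.~4 contains the long memory results and an example not covered by the two theorems of \cite{GS}.

Finally, we indicate what is borrowed. The recursion, the Lipschitz bound (\ref{lipest}) and the comparison with a linear process come from \cite{GS}. So does the use of independence between disjoint blocks of innovations, which appears in the proof of their Theorem 8.2. Our linear part is the H\'ajek projection \cite{Haj}. Its asymptotic normality is shown by the classical argument for weighted sums (see \cite[Theorem 18.6.5]{IL}), and tightness is obtained from second moments as in \cite{Dav}, \cite{Taq}. Invariance principles for a different class of nonlinear models, namely long memory linear filters of weakly dependent innovations, can be found in \cite{DMP}.

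\section{Projective processes}

Let $\zeta_s$, $s\in\Z$, be i.i.d.\ with $\E\zeta_0=0$ and $\E\zeta_0^2=1$. We realize them as the coordinates of $\R^\Z$ and write $T$ for the measure preserving shift, $\zeta_s\circ T=\zeta_{s+1}$. Put $\F_{[s,t]}:=\sigma\{\zeta_s,\dots,\zeta_t\}$, which is trivial if $s>t$, and $\E_{[s,t]}:=\E[\,\cdot\,|\F_{[s,t]}]$. The norm of $L^2$ is denoted by $\|\cdot\|$ and the integer part by $[\,\cdot\,]$.

\begin{definition}[\cite{GS}]
A {\rm projective process} is a sequence
\begin{equation}\label{proj}
X_t=\mu_t+\sum_{s\le t}\zeta_sg_{s,t},\qquad t\in\Z,
\end{equation}
where $\mu_t\in\R$, each $g_{s,t}$ is $\F_{[s+1,t]}$-measurable, and $\sum_{s\le t}\|g_{s,t}\|^2<\infty$. It is a {\rm projective moving average} with coefficients $g_k:=g_{-k,0}$ if $\mu_t$ is constant and $g_{t-k,t}=g_k\circ T^t$ for all $t\in\Z$, $k\ge0$.
\end{definition}

Since $\zeta_s$ is independent of all later innovations,
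\begin{equation}\label{orth}
\E[\zeta_sg_{s,t}\,\zeta_{s'}g_{s',t'}]={\bf 1}(s=s')\,\E[g_{s,t}\,g_{s,t'}].
\end{equation}
Hence (\ref{proj}) converges in $L^2$, with mean $\mu_t$ and variance $\sum_{s\le t}\|g_{s,t}\|^2$. Applying this to the difference of two expansions shows that $X_t$ determines $\mu_t$ and the $g_{s,t}$. The same independence gives
\begin{equation}\label{cond}
\E_{[u,t]}X_t=\mu_t+\sum_{u\le s\le t}\zeta_sg_{s,t}.
\end{equation}
A projective moving average is strictly stationary, because $X_t=X_0\circ T^t$. If it is centered, (\ref{orth}) yields
\begin{equation}\label{cov}
\E X_0X_t=\sum_{k\ge0}\E\big[g_k\,(g_{k+t}\circ T^t)\big],\qquad t\ge0.
\end{equation}

\section{Projective stochastic equations}

Given measurable functions $Q_k:\R\to\R$, $k\ge0$, and real numbers $\mu$ and $\beta_{i,j}$, $i\ge0$, $j\ge1$, consider
\begin{equation}\label{eq}
X_t=\mu+\sum_{s\le t}\zeta_s\,Q_{t-s}\Big(\sum_{s<u\le t}\beta_{t-u,u-s}\big(\E_{[u,t]}X_t-\E_{[u+1,t]}X_t\big)\Big).
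\end{equation}
Equation (\ref{eqI}) is the case $Q_k(x)=Q(\alpha_k+x)$. Equation (\ref{eqII}) is the case $Q_k(x)=\alpha_kQ(x)$, $\beta_{i,j}\equiv1$, $\mu=0$. As in \cite{GS}, a {\it solution} is a projective process such that, for every $t$, the multipliers of the $\zeta_s$ in (\ref{eq}) have summable squared norms and (\ref{eq}) holds.

Define $\F_{[1-k,0]}$-measurable random variables $g_k$, $k\ge0$, recursively by
\begin{equation}\label{rec}
g_k:=Q_k(W_k),\qquad W_k:=\sum_{0\le i<k}\beta_{i,k-i}\,\zeta_{-i}\,g_i .
\end{equation}
Put $V_k:=\sum_{0\le i<k}\|g_i\|^2$ and $\bar\beta_k:=\max_{0\le i<k}|\beta_{i,k-i}|$, with $\bar\beta_0:=0$. Whenever $V_k<\infty$, we have $\E W_k=0$ and, by (\ref{orth}),
\begin{equation}\label{W}
\|W_k\|^2=\sum_{0\le i<k}\beta_{i,k-i}^2\|g_i\|^2\le\bar\beta_k^2V_k .
\end{equation}

\begin{lemma}\label{exist}
(i) Equation (\ref{eq}) has a solution if and only if $\sum_k\|g_k\|^2<\infty$. The solution is then unique: it is the projective moving average with mean $\mu$ and coefficients (\ref{rec}).

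\smallskip
\noindent(ii) This is the case if $Q_k(x)^2\le p_k+q_kx^2$ for all $k$ and $x$, where $p_k,q_k\ge0$ and $\sum_k(p_k+q_k\bar\beta_k^2)<\infty$.
\end{lemma}

\begin{proof}
(i) By (\ref{cond}) and the uniqueness of coefficients, a projective process (\ref{proj}) solves (\ref{eq}) if and only if $\mu_t\equiv\mu$ and
\begin{equation}\label{tri}
g_{s,t}=Q_{t-s}\Big(\sum_{s<u\le t}\beta_{t-u,u-s}\,\zeta_u\,g_{u,t}\Big),\qquad s\le t .
\end{equation}
These relations determine $g_{t,t},g_{t-1,t},\dots$ one after another, and they are satisfied by $g_{t-k,t}=g_k\circ T^t$. This only candidate defines a projective process exactly when $\sum_k\|g_k\|^2<\infty$.

(ii) Let $\epsilon_k:=p_k+q_k\bar\beta_k^2$. By (\ref{W}), $\|g_k\|^2\le\epsilon_k(1+V_k)$, that is, $1+V_{k+1}\le(1+\epsilon_k)(1+V_k)$. Hence $1+V_k\le\exp(\sum_i\epsilon_i)$ for all $k$.
\end{proof}

Sec.~4 needs nothing more about existence. The next proposition is \cite[Theorem 4.3]{GS}, and its proof is a condensed form of the one given there. For $c_Q>0$ let
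\begin{equation}\label{KQ}
K_Q:=\sum_{r\ge0}\ \sum_{0\le i_0<\dots<i_r}c_Q^{2r+2}\,\alpha_{i_0}^2\prod_{l=1}^r\beta^2_{i_{l-1},\,i_l-i_{l-1}} .
\end{equation}
This is the constant of \cite{GS}, written in terms of the partial sums of their indices.

\begin{proposition}\label{solv}
(i) If $|Q(x)|\le c_Q|x|$ for all $x$ and $K_Q<\infty$, then (\ref{eqI}) has a unique solution. It is the projective moving average with coefficients (\ref{rec}), and it equals the nested Volterra series
$$
\mu+\sum_{s_1\le t}\zeta_{s_1}Q\Big(\alpha_{t-s_1}+\sum_{s_1<s_2\le t}\zeta_{s_2}\beta_{t-s_2,s_2-s_1}Q\big(\alpha_{t-s_2}+\cdots\big)\Big).
$$
(ii) If $Q(x)=c_Qx$, then a solution exists only if $K_Q<\infty$.
\end{proposition}

\begin{proof}
Let $w_k$ be the sum of the finitely many terms of (\ref{KQ}) with $i_r=k$. Splitting off the last index in $w_k$, and using (\ref{W}) for $g_k$, we get
$$
w_k=c_Q^2\Big(\alpha_k^2+\sum_{i<k}\beta_{i,k-i}^2w_i\Big),\qquad
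\|g_k\|^2\le c_Q^2\Big(\alpha_k^2+\sum_{i<k}\beta_{i,k-i}^2\|g_i\|^2\Big),
$$
with equality when $Q(x)=c_Qx$. By induction $\|g_k\|^2\le w_k$, again with equality in the linear case. Since $\sum_kw_k=K_Q$, Lemma \ref{exist}(i) gives the claims on existence and uniqueness. The nested series results from substituting (\ref{tri}) into itself, which stops after at most $t-s_1$ steps in the term with index $s_1$.
\end{proof}

\section{Long memory}

Throughout, $0<d<1/2$ and $H:=d+1/2$. We write $B_H$ for a fractional Brownian motion with $\E B_H(\tau)^2=\tau^{2H}$, and
$$
\sigma_d^2:=\frac{B(d,1-2d)}{d(1+2d)},\qquad S_n^X:=\sum_{t=1}^nX_t .
$$
We shall use the following case of \cite[Theorem 13.5]{Bil}. Suppose that the finite-dimensional distributions of random elements $U_n$ of $D[0,1]$ converge to those of a continuous process $U$. Suppose also that, for some $C<\infty$ and $a>1$,
\begin{equation}\label{bil}
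\E\big[|U_n(\tau)-U_n(\tau_1)|\,|U_n(\tau_2)-U_n(\tau)|\big]\le C(\tau_2-\tau_1)^a
\end{equation}
for all $n$ and all $0\le\tau_1\le\tau\le\tau_2\le1$. Then $U_n\to_{D[0,1]}U$, meaning weak convergence in the Skorohod space.

\begin{proposition}\label{crit}
Let $\{X_t\}$ be a centered projective moving average whose coefficients satisfy $k^{1-d}g_k\to\xi$ in $L^2$, and let $m:=\E\xi$. Then
\begin{eqnarray}
t^{1-2d}\,\E X_0X_t&\longrightarrow&m^2B(d,1-2d),\qquad t\to\infty,\label{C}\\
n^{-H}S^X_{[n\tau]}&\longrightarrow_{D[0,1]}&|m|\,\sigma_dB_H(\tau),\qquad n\to\infty.\label{F}
\end{eqnarray}
\end{proposition}

\begin{proof}
{\it Covariance.} Put $h_k:=(k+1)^{1-d}g_k$, so that $h_k\to\xi$ in $L^2$. The numbers $\rho(k,t):=\E[h_k\,(h_{k+t}\circ T^t)]$ are bounded. The variable $h_t\circ T^t$ depends only on $\zeta_1,\dots,\zeta_t$, so it is independent of $h_k$. Therefore
$$
|\rho(k,t)-\E h_k\,\E h_t|\le\|h_k\|\,\|h_{k+t}-h_t\|,
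$$
and $\rho(k,t)\to m^2$ as $k,t\to\infty$. With $f(x):=x^{d-1}(1+x)^{d-1}$, formula (\ref{cov}) reads
$$
t^{1-2d}\,\E X_0X_t=\frac1t\sum_{k\ge0}f\Big(\frac{k+1}t\Big)\rho(k,t)
=\int_0^\infty f\Big(\frac{[tx]+1}t\Big)\rho([tx],t)\,dx .
$$
The integrand tends to $m^2f(x)$ for each $x>0$. It is dominated by a constant multiple of $f(x)$, because $f$ is decreasing. Since $\int_0^\infty f(x)\,dx=B(d,1-2d)$, this proves (\ref{C}). Summing (\ref{C}) twice, we obtain
\begin{equation}\label{V}
\|S_n^X\|^2=\sum_{j=0}^{n-1}\sum_{|t|\le j}\E X_0X_t=\big(m^2\sigma_d^2+o(1)\big)\,n^{2H}.
\end{equation}

{\it Finite-dimensional distributions.} Let $Y_t:=\sum_{k\ge0}(\E g_k)\zeta_{t-k}$ and $Z_t:=X_t-Y_t$. Both processes satisfy the hypothesis of the proposition, with $\xi$ replaced by $m$ and by $\xi-m$, respectively. So (\ref{V}) gives
$$
\|S_n^Y\|^2=\big(m^2\sigma_d^2+o(1)\big)n^{2H},\qquad\|S_n^Z\|^2=o(n^{2H}).
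$$
Thus it suffices to consider $Y$. Fix finitely many $\theta_j\in\R$ and $\tau_j\in[0,1]$, and write
$$
L_n:=n^{-H}\sum_j\theta_jS^Y_{[n\tau_j]}=\sum_sa_{n,s}\zeta_s .
$$
The identity $2\E S_p^YS_q^Y=\|S_p^Y\|^2+\|S_q^Y\|^2-\|S_{|p-q|}^Y\|^2$ shows that
$$
\sum_sa_{n,s}^2=\|L_n\|^2\ \to\ v:=m^2\sigma_d^2\,\Big\|\sum_j\theta_jB_H(\tau_j)\Big\|^2 .
$$
By the Cauchy--Schwarz inequality, a sum of at most $n$ of the numbers $\E g_k$, with distinct indices, has modulus at most $\sqrt n\,\|Y_0\|$. Hence $\sup_s|a_{n,s}|=O(n^{-d})$. The characteristic function $\varphi$ of $\zeta_0$ satisfies $\log\varphi(u)=-u^2/2+o(u^2)$ as $u\to0$, and so
$$
\E e^{{\rm i}L_n}=\prod_s\varphi(a_{n,s})\ \to\ e^{-v/2}.
$$
This proves the convergence of finite-dimensional distributions in (\ref{F}).

{\it Tightness.} Let $U_n(\tau):=n^{-H}S^X_{[n\tau]}$. If $\tau_2-\tau_1<1/n$, one of the two increments in (\ref{bil}) vanishes. Otherwise each of them involves at most $2n(\tau_2-\tau_1)$ summands. By stationarity and (\ref{V}), each then has norm at most a constant times $(\tau_2-\tau_1)^H$. So (\ref{bil}) holds with $a=2H>1$.
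\end{proof}

The main result is \cite[Theorem 8.1]{GS}, without the assumptions $|Q(x)|\le c_Q|x|$ and $K_Q<\infty$.

\begin{theorem}\label{main}
Let $\mu=0$ and $|Q(x)-Q(y)|\le c_L|x-y|$ for all $x,y\in\R$. Assume that, for some $\kappa>0$ and $0<d<1/2$,
$$
b_k:=Q(\alpha_k)\sim\kappa k^{d-1},\qquad\bar\beta_k=o(b_k),\qquad k\to\infty .
$$
Then (\ref{eqI}) has a unique solution $\{X_t\}$. It is a projective moving average and satisfies
$$
\E X_0X_t\ \sim\ \sum_{k\ge0}b_kb_{k+t}\ \sim\ \kappa^2B(d,1-2d)\,t^{2d-1},\qquad t\to\infty,
$$
and
$$
n^{-H}S^X_{[n\tau]}\ \longrightarrow_{D[0,1]}\ \kappa\,\sigma_dB_H(\tau),\qquad n\to\infty .
$$
\end{theorem}

\begin{proof}
We have $Q(\alpha_k+x)^2\le2b_k^2+2c_L^2x^2$, and both $\{b_k\}$ and $\{\bar\beta_k\}$ are square summable. So Lemma \ref{exist} provides the unique solution. By (\ref{W}),
\begin{equation}\label{lipest}
\|g_k-b_k\|\le c_L\|W_k\|\le c_L\bar\beta_k\|X_0\|=o(k^{d-1}).
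\end{equation}
Hence Proposition \ref{crit} applies to $\{X_t\}$ with $\xi=\kappa$. It also applies, with the same $\xi$, to the nonrandom coefficients $b_k$, which gives the asymptotics of $\sum_kb_kb_{k+t}$.
\end{proof}

The companion result \cite[Theorem 8.2]{GS} follows in the same way.

\begin{theorem}\label{second}
Let $Q$ be measurable with $Q(x)^2\le c_0^2+c_1^2x^2$ for all $x$, and let $\alpha_k\sim k^{d-1}$ for some $0<d<1/2$. Then (\ref{eqII}) has a unique solution $\{X_t\}$. If moreover
\begin{equation}\label{extra}
\big\|Q(\E_{[s,0]}X_0)-Q(X_0)\big\|\to0,\qquad s\to-\infty,
\end{equation}
then (\ref{C}) and (\ref{F}) hold with $m=\E Q(X_0)$.
\end{theorem}

\begin{proof}
Lemma \ref{exist} applies with $p_k=c_0^2\alpha_k^2$, $q_k=c_1^2\alpha_k^2$ and $\bar\beta_k\le1$. By (\ref{cond}) and (\ref{rec}), $g_k=\alpha_kQ(\E_{[1-k,0]}X_0)$. So (\ref{extra}) gives $k^{1-d}g_k\to Q(X_0)$ in $L^2$, and Proposition \ref{crit} applies.
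\end{proof}

\begin{remark}{\rm
In the arXiv version of \cite{GS}, the constants in Theorems 8.1 and 8.2 are printed with $B(d,1-d)$ in place of $B(d,1-2d)$. This is a misprint: for $\beta_{i,j}\equiv0$ the solution of (\ref{eqI}) is a linear process, whose constant is given correctly in formula (1.3) of that paper. If $\E Q(X_0)=0$ in Theorem \ref{second}, the conclusion is that $\E X_0X_t=o(t^{2d-1})$ and that the limit process vanishes.
}\end{remark}

\begin{example}{\rm
Proposition \ref{crit} also covers some cases of (\ref{eqI}) in which $\bar\beta_k$ has the same order as $b_k$. Take $\mu=0$, $Q(x)=\max(0,x)$ and $\beta_{i,j}=\beta_{i+j}$, and assume that $k^{1-d}\alpha_k\to\kappa>0$ and $k^{1-d}\beta_k\to\lambda\in\R$. Lemma \ref{exist} applies with $p_k=2\alpha_k^2$ and $q_k=2$. Since $Q$ is positively homogeneous and Lipschitz,
$$
k^{1-d}g_k=Q\big(k^{1-d}\alpha_k+k^{1-d}\beta_k\,\E_{[1-k,0]}X_0\big)\ \to\ Q(\kappa+\lambda X_0)\quad\mbox{in }L^2 .
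$$
Thus (\ref{C}) and (\ref{F}) hold with $m=\E\max(0,\kappa+\lambda X_0)\ge\kappa$. For $\lambda\ne0$, the condition $\bar\beta_k=o(b_k)$ of Theorem \ref{main} fails.
}\end{example}

\end{document}
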